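# The Power of Spy Documents in Partially Supervised Text Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The spy technique hides some labeled positive documents in a mixed set, runs naive Bayes with EM, and reads a threshold from their scores. We ask how much harder a problem this allows one to solve. Consider $n$ documents over a vocabulary of $V\gg n$ words with possibly very uneven frequencies, and let $\Lambda$ measure how strongly one document distinguishes the two topics. We show that EM alone needs $\Lambda$ of order $V/n$. Below that level it returns no document at any iteration. Spies recover the positive documents from the same failing algorithm as soon as $\Lambda\gg\sqrt{V/n}$. For any two topics in our model this holds for at least one choice of the positive topic, and for symmetric topics it holds for both. Holding the same documents out instead of hiding them recovers nothing, and no algorithm can improve on the order $\sqrt{V/n}$. We also show, with exact constants, that the final EM stage can lose what the spies have gained, and that a small change prevents this.

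## 1. Introduction

In partially supervised classification, a learner receives a set $P$ of positive documents and a mixed set $M$, and must find the positive documents in $M$. The S-EM algorithm of (Liu et al., 2002) does this in two steps. Step 1 moves a random subset $S$ of $P$, the *spies*, into $M$. It then runs I-EM, which is EM for naive Bayes started with the whole mixed set labeled negative. Documents that score below most of the spies form the likely negative set $N$, and the rest of $M$ forms the set $U$. Step 2 restarts EM from this partition.

One property of spies is well understood. They are exchangeable with the hidden positive documents, so they control how many of these fall into $N$. This is equally true when the scores are pure noise. It therefore does not explain why a threshold on the output of a poor classifier should find the *negative* documents. Bounds based on VC-dimension do not explain it either, as they need more documents than words.

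In this paper, we ask how similar two topics can be before I-EM fails, and how similar they can be before the spies fail. There are three main findings:

- **I-EM needs a separation of order $V/n$.** Each mixed document contributes its own words to the negative class, and the resulting bias holds it there at every iteration.
- **Spies need only the square root of this, which is optimal.** The bias has order $V/n$, but within a topic it varies only by order $\sqrt{V/n}$. Spies receive the same bias and so cancel it. Held-out positive documents do not.
- **The gain comes from Step 1.** Even from a perfect partition, Step 2 can return to the empty answer. It does not if $U$ is initially labeled positive.

## 2. Related Work

The spy technique is a standard first stage of two-step methods (Bekker & Davis, 2020). The same construction underlies adaptive conformal novelty detection. In (Marandon et al., 2024) it is shown to control the false discovery rate, and (Gazin et al., 2024) gives the joint law of the ranks of the hidden positives among the spies. Our statement about recall uses their exchangeability argument. The power bounds in (Marandon et al., 2024) require the learned score to be nearly optimal, through a VC bound or consistent density estimation. The distribution-free bounds in (Liu et al., 2002) and (Mansouri & Ben-David, 2025) need at least order $V$ documents for linear classifiers. We prove optimal power with far fewer documents, for a classifier that does nothing but reproduce its training labels.

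EM for two classes has been studied with unlimited data (Xu et al., 2016; Zhang et al., 2019). That a point's influence on its own centroid can stall $k$-means was observed for text in (Dhillon et al., 2002) and proved for Gaussian data in (Silva-Sánchez & Lederman, 2025). Deleting this influence gives optimal Gaussian clustering (Ndaoud, 2022). The bias of naive Bayes toward the larger class is discussed in (Rennie et al., 2003). We build on these ideas, but analyze the unmodified algorithm, with soft labels, Laplace smoothing and rare words.

A third line of work is supervised classification over large alphabets. Plug-in likelihood tests are known to be suboptimal there (Kelly et al., 2013). For nearly uniform distributions, the optimal trade-off in (Gerber & Polyanskiy, 2024) corresponds to our square root, and it can be attained by sample splitting (Gerber et al., 2023). The exponent itself is thus not new. We show that it is also the limit for uneven word frequencies, and that spies attain it without negative labels and without splitting $M$. Our lower bound uses the paired perturbations of (Paninski, 2008).

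## 3. Theoretical Foundations

A document consists of $L$ independent words from a vocabulary of size $V$. The words have law $p$ in a positive document and law $q$ in a negative one. Documents are independent, and we call each word occurrence a *token*.

The set $P$ has $n_1$ documents, of which $s$ are spies. The set $M$ has $n_2=h+g$ documents in random order: a set $H$ of $h$ hidden positives, and $g$ negatives. Put
$$n=n_1+n_2,\qquad W=nL,\qquad \omega=\frac Vn,\qquad \Delta=\sum_w\frac{(p_w-q_w)^2}{p_w+q_w},\qquad \Lambda=L\Delta .$$
We call $\Lambda$ the *separation*. We consider sequences of problems with $n\to\infty$ that satisfy the following conditions for a fixed $\kappa\ge2$.

- **(A1)** Each of $s,\ n_1-s,\ h,\ g$ is at least $n/\kappa$. Also $n_1\le n_2$ and $h+s\le g$.
- **(A2)** For every word, $p_w,q_w\in[1/(\kappa W),\,1/8]$ and $p_w/q_w\in[1/\kappa,\kappa]$.
- **(A3)** $L\le V$ and $\omega/\ln^2W\to\infty$.

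Condition (A2) allows Zipf frequencies, and words that are expected to occur only about once in the whole collection. Throughout, $c$ and $C$ denote positive constants depending only on $\kappa$, and "with high probability" means with probability tending to 1. All proofs are in the appendix.

Call $(p,q)$ a *mirror pair* if some permutation of the vocabulary exchanges $p$ and $q$. Such topics have the same frequency profile but favor different words. The first theorem limits every algorithm.

**Theorem 1** *Let $\mu$ be a law whose words come in pairs of equal probability, with $2/(\kappa W)\le\mu_w\le1/16$. Let $0<\Lambda\le\sqrt\omega$ and let $n$ be large. For every algorithm that outputs a set $U\subseteq M$, there is a mirror pair satisfying (A2), with $(p+q)/2=\mu$ and separation $\Lambda$, for which*
$$E\,\frac{|U\cap H|}{h}-E\,\frac{|U\setminus H|}{g}\le\frac{2\Lambda}{\sqrt\omega}.$$

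When $\Lambda=o(\sqrt\omega)$, no method is guaranteed to do appreciably better than guessing.

## 4. Analysis of the Technique

### 4.1 Naive Bayesian scores

Suppose that the documents labeled positive contain $W_1$ tokens with word counts $X_w$, and those labeled negative contain $W_2$ tokens with counts $Y_w$. The *score* of a document $x$ is its posterior log-odds under Laplace smoothing:
$$\sigma(x)=\ln\frac{W_1}{W_2}+\sum_{i=1}^L\left[\ln\frac{1+X_{x_i}}{V+W_1}-\ln\frac{1+Y_{x_i}}{V+W_2}\right].\tag{1}$$
An EM iteration gives every mixed document the soft label $1/(1+e^{-\sigma(x)})$ and recomputes (1) from the weighted counts. The labeled positives keep the label 1.

### 4.2 The EM algorithm without spies

**Theorem 2** *There are constants $c_0,C_0>0$, depending only on $\kappa$, such that the following hold with high probability.*

*(a) If $\Lambda\le c_0\omega$, every iteration of I-EM gives every document of $M$ a posterior probability at most $e^{-c\omega}$ of being positive.*

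*(b) If $\Lambda\ge C_0\omega$, every iteration classifies all of $M$ correctly.*

In case (a), no rule for selecting an iteration can help.

### 4.3 Step 1: Finding the likely negative documents

#### 4.3.1 Hiding the spies in the mixed set

Consider the initial classifier of Step 1, trained on $P-S$ against $M\cup S$. Let $G(p,q)$ be the expected score of a hidden positive minus that of a negative. Call $(p,q)$ *favorable* if $G(p,q)\ge G(q,p)$. For any two topics, at least one of the two orders is favorable. For a mirror pair, both are.

**Theorem 3** *Let $(p,q)$ be favorable, with $\Lambda\le c_0\omega$ and $\Lambda/\sqrt\omega\to\infty$. Run Step 1 with any prescribed number of EM iterations.*

*(a) Let the threshold be the $k$-th lowest spy score, where $k/s\to l\in[0,1)$ and $(k/s)\Lambda^2/\omega\to\infty$. With high probability, $N$ contains a fraction $1-o(1)$ of the negatives, and $U$ contains at least a fraction $1-l-o(1)$ of $H$.*

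*(b) Let the threshold be the lowest spy score minus $\sqrt\omega\ln^2n$. If $\Lambda/(\sqrt\omega\ln^2n)\to\infty$, then $U=H$ with high probability.*

The published choice $l=15\%$ thus gives precision tending to 1 and asymptotic recall at least 85%. If $k/s$ tends to zero slowly, the F score of $U$ tends to 1. The pairs in Theorem 1 are favorable, so the order $\sqrt\omega$ in part (a) is optimal, with no logarithmic loss.

For example, take $L=n$ and $V=n^{3/2}$, with Zipf frequencies. I-EM needs $\Lambda$ of order $n^{1/2}$, while the spies need only $\Lambda\gg n^{1/4}$. In terms of documents, the requirement falls from $V/\Lambda$ to $V/\Lambda^2$.

Favorability cannot simply be dropped. The appendix gives two topics with different rates of rare words for which one order is ranked backwards.

#### 4.3.2 Keeping the spies out

Spies add wrongly labeled documents to the training set, so one might prefer to use $S$ as an ordinary validation set. This fails completely.

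**Theorem 4** *Let $\Lambda\le c_0\omega$, and run I-EM on $P-S$ and $M$. With high probability, at every iteration every document of $H$ scores below every document of $S$. A threshold at any quantile of $S$ therefore has recall zero.*

### 4.4 Step 2: Restarting EM

Step 2 first trains on $P$ against $N$, leaving $U$ out, and then continues EM on all documents. We study it from the perfect partition $U=H$, which Theorem 3(b) supplies. Say that a run *succeeds* if all its E-steps classify $M$ correctly, and *collapses* if they all classify the whole of $M$ as negative.

**Theorem 5** *Suppose that $W\min_wp_w\to\infty$ and $\Lambda=O(\omega)$. Let $d=(hp+gq)/n_2$, and put*
$$J_1=2L\,\mathrm{KL}(p\|d)-V\Big(\frac1{n_1}+\frac1{n_2}\Big),\qquad J_2=2L\,\mathrm{KL}(p\|q)-V\Big(\frac1{n_1}-\frac1g\Big).$$
*For fixed $\epsilon>0$, the following hold with high probability.*

*(a) I-EM succeeds if $J_1\ge\epsilon\omega$ and collapses if $J_1\le-\epsilon\omega$.*

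*(b) Step 2, started from $U=H$, succeeds if $J_2\ge\epsilon\omega$ and collapses if $J_2\le-\epsilon\omega$.*

*(c) If Step 2 starts with $U=H$ labeled positive, it succeeds whatever the value of $J_2$.*

Restarting replaces a sum of reciprocals by a difference. If $P$ outnumbers the negatives by a constant factor, Step 2 keeps the whole gain of Step 1. If the negatives outnumber $P$ by a constant factor, it again needs $\Lambda$ of order $\omega$. Part (c) removes this defect.

## 5. Comparison with the Published Experiments

We report no new experiments. Two observations in (Liu et al., 2002) agree qualitatively with our results. First, naive Bayes sometimes returns almost nothing. In row 27 of their Table 1 its F score is 4.93 and its accuracy is 91.09%, on a set that is 90.9% negative. Second, their Table 3 shows S-EM beating even the best iteration of I-EM.

The agreement is only partial. On their data I-EM does improve on naive Bayes, so those data are not in the all-or-nothing limit studied here. Real documents also differ in length and violate the independence assumption.

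## 6. Conclusions

This paper determined what spies contribute in the multinomial model with a large vocabulary. For favorable pairs of topics, they lower the required separation from $V/n$ to the optimal $\sqrt{V/n}$. They do so because the classifier overfits them in the same way as it overfits the hidden positives. We have not treated a set $P$ of smaller order than $M$, or Step 2 started from an imperfect partition.

## 7. Appendix

**Proof.** (Theorem 1) Let $m_j$ be the total mass of the $j$-th pair of words, and define $\epsilon_j$ by $m_j\epsilon_j^2=\Delta/V$. Then $\epsilon_j^2\le\kappa\Lambda/\omega\to0$. Draw independent uniform signs $\zeta_j$. On pair $j$, let $p$ take the values $m_j(1\pm\epsilon_j\zeta_j)/2$, and let $q$ take the same values in reverse order. This is a mirror pair with separation $\Lambda$, and it satisfies (A2) for large $n$. It suffices to prove the bound on average over $\zeta$.

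Single out one positive and one negative document of $M$ before shuffling. Let $Q_1$ be the law of all the documents, averaged over $\zeta$. Let $Q_2$ be the law with the topics of these two exchanged. Let $Q_0$ be the law with both drawn from $\mu$. Since $M$ is shuffled, the difference in the theorem is at most $\mathrm{TV}(Q_1,Q_2)$.

Under $Q_1$, reveal the other documents, and then the remaining $2L$ tokens one at a time. Let $\hat\zeta_j$ be the posterior mean of $\zeta_j$ at any stage. Replacing $\zeta_j$ by 0 changes the law of one token by a KL divergence of at most $m_j\epsilon_j^2$. Pinsker's inequality and the independence of the signs give
$$E\hat\zeta_j^2\le2I(\zeta_j;\text{data})\le2I(\zeta_j;\text{data}\mid\zeta_{-j})\le2W\Delta/V .$$
The conditional law of the next token has $\chi^2$ divergence $\sum_jm_j\epsilon_j^2\hat\zeta_j^2$ from $\mu$. There are $V/2$ pairs, so its mean is at most $W\Delta^2/V$. By the chain rule,
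$$\mathrm{KL}(Q_1\|Q_0)\le2LW\Delta^2/V=2\Lambda^2/\omega.$$
Hence $\mathrm{TV}(Q_1,Q_0)\le\Lambda/\sqrt\omega$, and the same holds for $Q_2$. □

**Lemma 6** (Hoeffding, 1963, Theorem 4; Boucheron et al., 2013, Chapters 2 and 3)

*(a) Draw $L$ values, with or without replacement, from a population in $[-b,b]$ with mean square $v$. Their sum has variance at most $Lv$. With probability at least $1-2e^{-x}$, it is within $\sqrt{2Lvx}+2bx$ of its mean.*

*(b) (Efron–Stein) If $f$ is a function of independent variables and $f_i$ does not depend on the $i$-th, then $\mathrm{Var}f\le\sum_iE(f-f_i)^2$.*

**Lemma 7** *Let $Z$ be a sum of independent Bernoulli variables, with mean $m>0$.*

*(a) $E(1+Z)^{-1}\le1/m$ and $E(1+Z)^{-2}\le2/m^2$.*

*(b) $E\ln(2+Z)\ge\ln(m+5/4)$.*

*(c) Let $\lambda-1\le m\le\lambda$, $j\in\{1,2\}$ and $y=(j+Z)/\lambda$. Then $|E\ln y|\le2/\lambda$ and $E\ln^2y\le4/\lambda$.*

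*(d) Suppose also that $\lambda\ge2$, and that $\lambda-m$ and all the success probabilities are at most $\rho$. Then $\lambda E\ln y=j-\frac12+O(\rho+\lambda^{-1/2})$.*

**Proof.** We have $E(1-u)^Z\le e^{-mu}$ for $u\in[0,1]$. Integrating against $du$ and against $u\,du$ gives $E(1+Z)^{-1}\le1/m$ and $E[(1+Z)(2+Z)]^{-1}\le1/m^2$. This proves (a).

For (b), substitute $u=1-e^{-t}$ in the integral below. We have $1-u\le e^{-u}$, and comparing power series gives $t\ge ue^{u/2}$. Thus
$$E(2+Z)^{-1/2}=\int_0^\infty\frac{e^{-2t}Ee^{-tZ}}{\sqrt{\pi t}}\,dt\le\int_0^1\frac{e^{-(m+5/4)u}}{\sqrt{\pi u}}\,du\le(m+5/4)^{-1/2}.$$
Jensen's inequality gives (b).

For (c), we have $Ey\le1+2/\lambda$ and $E(1/y)\le\lambda\min(1,1/m)\le1+2/\lambda$. Now use $1-1/y\le\ln y\le y-1$ and $\ln^2y\le y+1/y-2$.

For (d), $\ln y$ differs from $(y-1)-(y-1)^2/2$ by at most $|y-1|^3(1+1/y)$. This has mean $O(\lambda^{-3/2})$ by Cauchy–Schwarz, part (a) and $E(y-1)^6=O(\lambda^{-3})$. Finally, $\lambda E(y-1)=j+O(\rho)$ and $\lambda E(y-1)^2=1+O(\rho+1/\lambda)$. □

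We use five *arrangements* of hard labels. Side 1 is labeled positive. Side 2 is labeled negative and always contains all the negatives.

| Arrangement | Side 1 | Positives on side 2 | Outside |
|---|---|---|---|
| plain | $P$ | $H$ | none |
| spy | $P-S$ | $H\cup S$ | none |
| hold-out | $P-S$ | $H$ | $S$ |
| restart | $P$ | none | $H$ |
| true | $P\cup H$ | none | none |

A *block* is side 1, or the positives on side 2, or the negatives. Let side 2 have $A$ positive and $B$ negative tokens. Put $d=(Ap+Bq)/W_2$, $\lambda_{1w}=W_1p_w$ and $\lambda_{2w}=W_2d_w$. By (A1) and (A2), $\lambda_{1w}$ and $\lambda_{2w}$ are at least $c$ and within a constant factor of each other. Also $V\le\kappa W$.

Consider a document with word law $r\in\{p,q\}$. Let $j_i=2$ if it lies on side $i$, and $j_i=1$ otherwise. Conditioning on the token being scored gives
$$E\sigma=\ln\frac{W_1}{W_2}+L\sum_wr_w\,E\left[\ln\frac{j_1+Z_{1w}}{V+W_1}-\ln\frac{j_2+Z_{2w}}{V+W_2}\right].\tag{2}$$
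Here $Z_{iw}$ counts $w$ among the other tokens of side $i$. It is a Bernoulli sum with mean $\lambda_{iw}-(j_i-1)r_w$.

**Lemma 8** *In each arrangement, every document has $\mathrm{Var}\,\sigma\le C(\Lambda+\omega)$. With high probability, all documents satisfy $|\sigma-E\sigma|\le C\sqrt{\Lambda+\omega}\,\ln n$.*

**Proof.** Up to a deterministic constant, $\sigma(x)=\sum_i\xi_{x_i}$, where
$$\xi_w=\ln\frac{1+X_w}{W_1}-\ln\frac{1+Y_w}{W_2},\qquad|\xi_w|\le\ln(2W).$$
Condition on the word counts of every block. This fixes $\xi$. A document in a block is then a sample without replacement from the tokens of that block, and an outside document is a sample from $p$. Let $\bar\xi$ and $v$ be the mean and mean square of $\xi$ in the population being sampled.

When the scored token is $w$,
$$\xi_w=\ln\frac{j_1+Z_{1w}}{\lambda_{1w}}-\ln\frac{j_2+Z_{2w}}{\lambda_{2w}}+\ln\frac{p_w}{d_w}.$$
Lemma 7(c) and the inequality $\ln^2y\le(y-1)^2/y$ give
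$$Ev\le3\sum_wr_w\left[\frac4{\lambda_{1w}}+\frac4{\lambda_{2w}}+\frac{(p_w-d_w)^2}{p_wd_w}\right]\le C\Big(\frac VW+\Delta\Big).\tag{3}$$
Thus $L\,Ev\le C(\omega+\Lambda)$ and $Ev\le C$.

We next show that $\mathrm{Var}\,\bar\xi\le C/W$. For a block with $T\ge W/\kappa$ tokens and counts $T_w$, we have $\bar\xi=\sum_wT_w\xi_w/T$. Apply Lemma 6(b), where $f_i$ is obtained by deleting token $i$ and keeping the normalizers $T,W_1,W_2$. Let that token be $w$, and let $Z$ be the remaining count of $w$ on its side. The deletion changes $\xi_w$ by at most $1/(1+Z)$.

- If the token is on the block's side, then $T_w\le1+Z$. The change in $T\bar\xi$ is at most 1, plus $|\xi_w|$ if the token belongs to the block. Its mean square is at most $2+2Ev\le C$.
- If the token is on the other side, the change is at most $T_w/(1+Z)$. Given $w$, these two counts are independent, with comparable means that are at least $c$. By Lemma 7(a), the mean square is at most $C$.

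For an outside document, $\bar\xi=\sum_wp_w\xi_w$ changes by at most $p_w/(1+Z)$, which has mean square at most $C/W^2$. Summing over at most $W$ tokens proves the claim in every case.

It follows from (A3) that $\mathrm{Var}(L\bar\xi)\le CL/n\le C\omega$. With (3) and Lemma 6(a), this gives the variance bound.

By the inequalities of Markov and Chebyshev, with high probability $Lv\le(\Lambda+\omega)\ln n$ and $L|\bar\xi-E\bar\xi|\le\sqrt\omega\ln n$ for each of the at most four populations. Apply Lemma 6(a) with $x=2\ln n$, take a union bound over the documents, and use $\ln W\le\sqrt\omega$. □

**Lemma 9** *The expected scores satisfy the following.*

*(a) In every arrangement, $E\sigma=L\sum_wr_w\ln(p_w/d_w)+O(\omega)$.*

*(b) In the plain, spy and hold-out arrangements, each document on side 2 has $E\sigma\le-c\omega+C(\Lambda+\sqrt{\Lambda\omega})$.*

*(c) In the hold-out arrangement, the expected score of a document of $S$ exceeds that of a document of $H$ by at least $c\omega$.*

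*(d) Under the hypotheses of Theorem 5,*
$$E\sigma=L\sum_wr_w\ln\frac{p_w}{d_w}+\Big(j_1-\frac32\Big)\frac{VL}{W_1}-\Big(j_2-\frac32\Big)\frac{VL}{W_2}+o(\omega).$$

Part (d) is a form of the correction in (Akaike, 1974).

**Proof.** Part (a) follows from (2), Lemma 7(c) and $L\ln(1+V/W_i)\le C\omega$.

(b) For a law $e$, write $e^{(i)}_w=(1+W_ie_w)/(V+W_i)$. Jensen's inequality gives $E\ln(1+Z_{1w})\le\ln(1+\lambda_{1w})$. Since $r_w\le1/8$, Lemma 7(b) gives
$$E\ln(2+Z_{2w})\ge\ln(\lambda_{2w}+9/8)\ge\ln(1+\lambda_{2w})+\frac1{9+8\lambda_{2w}}.$$
Moreover, $r_w/(9+8\lambda_{2w})\ge c/W$ and $W_1\le W_2$. Hence (2) gives
$$E\sigma\le-c\omega+L\sum r\ln\frac{p^{(1)}}{d^{(2)}},$$
where the index $w$ is suppressed. Split the sum as
$$\sum d\ln\frac{d^{(1)}}{d^{(2)}}+\sum(r-d)\ln\frac{d^{(1)}}{d^{(2)}}+\sum r\ln\frac{p^{(1)}}{d^{(1)}}.$$

The function $\alpha\mapsto\sum d\ln(\alpha d+(1-\alpha)/V)$ is concave on $[0,1]$ and largest at 1, so it is nondecreasing. The law $d^{(i)}$ corresponds to $\alpha=W_i/(V+W_i)$. The first term is therefore at most 0.

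The quantity $\ln(d^{(1)}_w/d^{(2)}_w)$ is a constant plus a number in $[0,1/(W_1d_w)]$. The second term is therefore at most $\sum|r-d|/(W_1d)$.

By $\ln y\le y-1$, the third term is at most
$$\sum\frac{rW_1(p-d)}{1+W_1d}=\sum\frac{(r-d)(p-d)}d-\sum\frac{r(p-d)}{d(1+W_1d)}\le C\Delta+C\sum\frac{|p-q|}{Wd}.$$
Finally, Cauchy–Schwarz and $Wd_w\ge1/\kappa$ give $\sum|p-q|/(Wd)\le C\sqrt{\Delta V/W}$. Multiplying by $L$ proves (b).

(c) Let $Z_{2w}$ be as in (2) for a document of $H$. The full count $Y_w$ is $Z_{2w}$ plus an independent Bernoulli($p_w$) variable. The difference of the expected scores is therefore
$$L\sum_wp_w(1-p_w)\,E\ln\frac{2+Z_{2w}}{1+Z_{2w}}\ge\frac78L\sum_w\frac{p_w}{2+\lambda_{2w}}\ge c\omega .$$

(d) Here $V\le1/\min_wp_w=o(W)$, so $L\ln(1+V/W_i)=VL/W_i+o(\omega)$. Since $\Delta=O(V/W)$,
$$\sum|p-q|/p\le C\sqrt{\Delta V/\min\nolimits_wp_w}=o(V).$$
Thus $\sum r/p$ and $\sum r/d$ both equal $V+o(V)$. Apply Lemma 7(d) to each word in (2), with $\rho=p_w+q_w$. These values of $\rho$ sum to $2=o(V)$, and $\min_w\lambda_{iw}\to\infty$. □

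**Lemma 10** $G(p,q)+G(q,p)\ge c\Lambda$.

**Proof.** In the spy arrangement, $A\le B$ by (A1). Fix a word, and write $p,q$ for its two probabilities. With independent binomial variables, define
$$\phi(t)=E\ln(1+\mathrm{Bin}(W_1,t)),\qquad\Psi(i)=E\ln\big(2+\mathrm{Bin}(i,p)+\mathrm{Bin}(W_2-1-i,q)\big).$$
By (2), the word contributes
$$p[\phi(p)-\Psi(A-1)]-q[\phi(p)-\Psi(A)]\tag{4}$$
to $G(p,q)/L$. It contributes $q[\phi(q)-\Psi(B)]-p[\phi(q)-\Psi(B-1)]$ to $G(q,p)/L$. The total is
$$(p-q)(\phi(p)-\phi(q))+px-qy,$$
where $x=\Psi(B-1)-\Psi(A-1)$ and $y=\Psi(B)-\Psi(A)$.

Increasing $i$ replaces one Bernoulli($q$) variable by a Bernoulli($p$) variable. The first difference of $\Psi$ is therefore $p-q$ times an expected first difference of $\ln(2+\cdot)$. Its second difference is $(p-q)^2$ times an expected second difference, so $\Psi$ is concave. As $A\le B$, we obtain $(p-q)y\ge0$ and $x\ge y$. Hence $px-qy\ge(p-q)y\ge0$.

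For $Z\sim\mathrm{Bin}(W_1-1,t)$,
$$\phi'(t)=W_1E\ln\frac{2+Z}{1+Z}\ge\frac{W_1}{2+W_1t}.$$
By (A2), this is at least $c/(p+q)$ for $t$ between $p$ and $q$. The word thus contributes at least $c(p-q)^2/(p+q)$, and we sum over words. □

**Lemma 11** *Suppose that in some arrangement every mixed document lies on a side, and has a score that favors this side by at least $1+3\ln W$. If the soft labels are within $W^{-3}$ of this arrangement, they remain so at all later EM iterations. The score of every document then remains within 1 of its score in the arrangement.*

**Proof.** The class sizes, smoothed counts and smoothed totals are at least 1. The soft labels change each by at most $W^{-2}$, and so change its logarithm by at most $2W^{-2}$. A score consists of $4L+2$ such logarithms, so it changes by at most $12/W\le1$. The new margins are at least $3\ln W$, so the new labels are again within $W^{-3}$. The result follows by induction. □

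We call an arrangement *stable* if it meets the margin condition of Lemma 11.

**Proof.** (Theorem 2) (a) Choose $c_0$ so that Lemma 9(b) gives $E\sigma\le-c\omega$ whenever $\Lambda\le c_0\omega$. By (A3), both $\ln W$ and the deviations in Lemma 8 are $o(\omega)$. Hence, with high probability, the plain, spy and hold-out arrangements are all stable, with margins at least $c\omega$. I-EM starts at the plain arrangement, so Lemma 11 applies.

(b) For any two laws, $\mathrm{KL}(a\|b)\ge\frac12\sum(a-b)^2/(a+b)$. In the plain arrangement this gives $\mathrm{KL}(p\|d)\ge c\Delta$. Since $\sum d\ln(p/d)\le0$, we also have
$$\sum q\ln(p/d)\le-(A/B)\,\mathrm{KL}(p\|d).\tag{5}$$
In the true arrangement $d=q$, and both $\mathrm{KL}(p\|q)$ and $\mathrm{KL}(q\|p)$ are at least $c\Delta$.

For large $C_0$, Lemmas 9(a) and 8 show that, with high probability, both arrangements classify all of $M$ correctly with margin $c\Lambda$. The first E-step therefore brings the labels within $W^{-3}$ of the true arrangement, which is stable. □

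**Proof.** (Theorem 3) With high probability the spy arrangement is stable, so all scores stay within 1 of their initial values. Favorability and Lemma 10 give $G(p,q)\ge c\Lambda$.

(a) Let $z$ be the midpoint of the two expected initial scores. By Lemma 8 and Chebyshev's inequality, a mixed document starts on the wrong side of $z$, or within 1 of it, with probability at most $C\omega/\Lambda^2$. The expected number of such spies is $o(k)$, and that of such negatives is $o(g)$. With high probability, the threshold thus exceeds $z$ and all but $o(g)$ negatives lie in $N$.

The documents of $S\cup H$ are independent and identically distributed, and EM treats them symmetrically. Rank them by final score, breaking ties at random. The spies occupy a uniformly random set of ranks. Fix $0<\epsilon<1-l$. By Chebyshev's inequality for the hypergeometric law, with high probability the lowest $\lceil(l+\epsilon)(s+h)\rceil$ ranks contain more than $k$ spies and $(l+\epsilon+o(1))h$ hidden positives. These ranks then contain all of $H\cap N$. Since $\epsilon$ is arbitrary, the recall bound follows.

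(b) By Lemma 8, with high probability all final scores are within $C\sqrt\omega\ln n$ of the expected initial score of their topic. This is $o(\sqrt\omega\ln^2n)$, and $\sqrt\omega\ln^2n=o(G(p,q))$. The threshold therefore lies strictly between the negatives and the positives. □

**Proof.** (Theorem 4) With high probability the hold-out arrangement is stable, so no score moves by more than 1. By Lemma 9(c), the expected initial scores of $S$ and $H$ differ by at least $c\omega$. By Lemma 8, all deviations from them are $o(\omega)$. □

**Proof.** (Theorem 5) We combine Lemma 9(d) with Lemma 8, whose deviations are $o(\omega)$. With high probability, the following hold for all documents.

- In the plain, restart and true arrangements, negatives have scores at most $-c\omega$. For the plain arrangement we use (5).
- In the true arrangement, hidden positives have scores at least $c\omega$.
- Hidden positives have scores $J_1/2+o(\omega)$ in the plain arrangement, and $J_2/2+o(\omega)$ in the restart arrangement.

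The true arrangement is therefore stable, which proves (c).

If $J_1\ge\epsilon\omega$, one E-step takes I-EM within $W^{-3}$ of the true arrangement. If $J_1\le-\epsilon\omega$, the plain arrangement is itself stable. This proves (a).

If $J_2\ge\epsilon\omega$, one E-step takes Step 2 within $W^{-3}$ of the true arrangement. If $J_2\le-\epsilon\omega$, it takes Step 2 within $W^{-3}$ of the plain arrangement. Convexity gives $\mathrm{KL}(p\|d)\le\mathrm{KL}(p\|q)$, so $J_1\le J_2$ and that arrangement is stable. This proves (b). □

**Example** (a pair that is ranked backwards). Take $L=n$ and $V=KW$ for a large constant $K$, and choose the set sizes so that $W_2=4W_1$ in the spy arrangement. Each topic spreads mass $1-\beta$ evenly over 16 common words, and mass $\beta$ evenly over the rest. Let $\beta=\frac12-\delta$ for $p$ and $\beta=\frac12$ for $q$.

Rewrite (4) as $(p-q)[\phi(p)-\Psi(A-1)]+q[\Psi(A)-\Psi(A-1)]$. By Lemma 7(a), the second terms sum to $O(1/W)$. The first bracket is $-\ln2+O(1/K)$ for a rare word. By Lemma 7(c), it is $-\ln4+O(\delta)+o(1)$ for a common word. Therefore
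$$G(p,q)/L=-\delta\big(\ln2+O(1/K+\delta)\big)+o(1).$$
Fix $K$, then $\kappa$, and then a small $\delta>0$, so that the leading term is negative and $\Lambda=O(\delta^2L)$ is at most $c_0\omega$. By Lemmas 8 and 11, with high probability every negative outscores every spy at every iteration. The set $N$ then contains no negative document. By Theorem 3, exchanging the two topics makes Step 1 succeed.
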